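# Nonparametric Testing for the Existence of Conditionally Uncorrelated Components in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional volatility process reduces to $d$ univariate ones when it has conditionally uncorrelated components (CUCs). We determine, up to a logarithmic factor, the smallest departure from this hypothesis that can be detected from $n$ observations. When the conditional covariance matrix is an $s$-smooth function of $q$ state variables, the minimax separation rate for the mean squared conditional covariance per component is $(\sqrt d/n)^{4s/(4s+q)}$. This follows from a result for an arbitrary set of $m$ predictors, for which the rate is $\sqrt{md}/n$. The test runs in polynomial time and never estimates the components. It allows volatility feedback, an unknown non-orthogonal mixing matrix and unidentified components.

## 1 Introduction

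A common way to model the volatilities of many assets is to look for a linear transformation of the returns after which the series can be treated one at a time. Orthogonal GARCH (Alexander 2001), generalized orthogonal GARCH (van der Weide 2002, Boswijk and van der Weide 2011) and dynamic orthogonal components (Matteson and Tsay 2011) all proceed in this way. Chang, Guo and Yao (2018) consider a blockwise version. The saving is greatest when the number of assets is large. That is also when the existence of the transformation is hardest to check.

Let $\{X_t\}$ be a stationary $d$-dimensional series with past $\mathcal F_{t-1}$, and suppose that
$$
E(X_t\mid\mathcal F_{t-1})=0,\qquad \operatorname{Var}(X_t\mid\mathcal F_{t-1})=\Sigma_t .
$$
Fan, Wang and Yao (2008) isolated the assumption shared by these models. The series has *conditionally uncorrelated components* (CUCs) if $B\Sigma_tB^\top$ is almost surely diagonal for some fixed nonsingular $B$. They estimated $B$ by minimizing a measure of conditional correlation, and proposed a bootstrap test of existence based on the minimum. Their bootstrap uses independent innovations and a fitted volatility model, and their theory is for fixed $d$.

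Related tests are available for a fixed number of matrices. Flury (1984) derived the likelihood ratio test for common principal components. Xu, Düker and Matteson (2024) gave a Wald test based on a commutator, for fixed dimension and distinct eigenvalues. The closest high-dimensional work is Tsukuda and Matsuura (2021), who test whether two Gaussian covariance matrices commute by means of products of four independent Wishart matrices. None of these papers gives a minimax separation rate. Moreover, the CUC hypothesis concerns the whole range of $\Sigma_t$, which is typically a continuum of matrices observed along one dependent path.

In this paper we construct a test for that hypothesis and show that its separation rate is optimal up to a power of $\log n$. The test has four features:

1. Its null hypothesis is the existence of CUCs, with no identification condition, volatility model or independence of innovations.
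2. Its rate is optimal simultaneously in the sample size, the dimension and the number of predictors.
3. It accounts for the estimation of the unconditional variance.
4. It runs in polynomial time, with no search over rotations.

For fixed $d$ the rate is the classical one of nonparametric testing (Ingster and Suslina 2003). In general the effect of not knowing the components is to replace $n$ by $n/\sqrt d$.

The analysis is related to the problem of approximating almost commuting matrices by commuting ones. See Glebsky (2010), Filonov and Kachkovskiy (2010), and Bansil and Kachkovskiy (2026), who obtain the exponent $1/3$ for pairs. Lemma 2 below gives the exponent $1/2$ for any number of matrices, at the cost of a logarithm. An optimal test needs more, because the commutators must be weighted, and the weight must be estimable when the predictors are many. The central step is Lemma 3, which shows that such a weight still controls the distance from the null hypothesis. Its proof follows the pattern of small-curvature estimates in Yang–Mills theory (Uhlenbeck 1982).

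Section 2 describes the test and states the upper and lower bounds. Section 3 applies them to two classes of models. The proofs are in the appendices.

## 2 Methodology

### 2.1 Basic setting

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For arrays of matrices the inner product is summed over the components, and a linear operator on matrices acts componentwise. Operator and Hilbert–Schmidt norms carry the subscripts op and HS. Throughout, $d\ge2$ and $n\ge3$.

Put $V=E\Sigma_t$ and $\tilde\Sigma_t=V^{-1/2}\Sigma_tV^{-1/2}$. We measure the departure from the CUC hypothesis by
$$
\Psi=\frac1d\,\min_{A}\sum_{i\ne j}E\big(a_i^\top\tilde\Sigma_ta_j\big)^2, \tag{2.1}
$$
where $A=(a_1,\dots,a_d)$ ranges over the orthogonal matrices. This is the mean squared conditional covariance, per component, left by the best choice of standardized components. CUCs exist if and only if $\Psi=0$.

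We observe $(X_t,\phi_t)$ for $1\le t\le n$. Here $\phi_t=(\phi_{t1},\dots,\phi_{tm})^\top$ is a vector of square integrable, $\mathcal F_{t-1}$-measurable predictors with $\phi_{t1}=1$. Examples are normalized indicators of events in the past, basis functions of a state variable, and lagged products of returns. Their approximation error is
$$
b=\frac1d\,\min_{B_1,\dots,B_m}E\Big\|\tilde\Sigma_t-\sum_j\phi_{tj}B_j\Big\|^2 .
$$
Put $S_j^\circ=E(\phi_{tj}\tilde\Sigma_t)$. If CUCs exist, these matrices commute.

For a tuple $S=(S_1,\dots,S_m)$ of symmetric matrices, let
$$
\Delta(S)=\min_A\sum_{j}\sum_{i\ne k}(a_i^\top S_ja_k)^2 .
$$
This is the squared distance from $S$ to the set of commuting symmetric tuples. Writing $[B,B']=BB'-B'B$, define
$$
K(S)=\big([S_j,S_k]\big)_{1\le j,k\le m},\qquad \mathcal L_SB=\sum_j\big[S_j,[S_j,B]\big].
$$
Each map $B\mapsto[S_j,B]$ is self-adjoint, so $\mathcal L_S\ge0$. The test is based on the quantities
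$$
Q_\mu(S)=\big\langle K(S),(\mu+\mathcal L_S)^{-1}K(S)\big\rangle,\qquad \mu>0. \tag{2.2}
$$

### 2.2 Testing for CUCs

#### 2.2.1 Test procedure

Let $\kappa\ge2$ be the constant in the conditions of section 2.2.2, and let $c_0$ be a large constant depending on $\kappa$. Put
$$
r=\lceil c_0\log n\rceil,\qquad \lambda=r^4\sqrt m\,d/n,\qquad \mu_i=2^i\lambda\quad(0\le i\le r).
$$
Cut from the sample $(2r^2+4)(2r+1)$ blocks of length $\ell=\lfloor n/(10r^3)\rfloor\ge1$, separated by gaps of length $\lceil\sqrt n\rceil$. If this is impossible, or if $md>n^2$, do not reject.

*Step 1: replicates.* Divide the blocks into groups of $2r+1$. Within a group, use one block to compute $\hat C_j=\ell^{-1}\sum_t\phi_{tj}X_tX_t^\top$. Use $r$ other blocks to compute averages $\hat V_1,\dots,\hat V_r$ of $X_tX_t^\top$, and put
$$
\hat D=\kappa^{-1/2}\sum_{k=0}^r\binom{2k}{k}4^{-k}\prod_{l=1}^k(I-\hat V_l/\kappa).
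$$
Compute $\hat D'$ in the same way from the remaining $r$ blocks. If $V$ is known, take $\hat D=\hat D'=V^{-1/2}$ instead. Let $Y_j$ be the symmetric part of $\hat D\hat C_j\hat D'$. We call $Y=(Y_1,\dots,Y_m)$ a replicate. There are $2r^2+4$ of them.

*Step 2: weights.* Two replicates $Y,Y'$ define the self-adjoint operator
$$
\hat{\mathcal L}B=\tfrac12\sum_j\Big(\big[Y_j,[Y_j',B]\big]+\big[Y_j',[Y_j,B]\big]\Big).
$$
Start with $\mathcal W_r=\mu_r^{-1}\mathrm{Id}$. For $i=r-1,\dots,0$, form $\hat{\mathcal L}_1,\dots,\hat{\mathcal L}_r$ from $2r$ unused replicates. With $\mathcal P=\mathcal W_{i+1}^{1/2}$, put
$$
\mathcal Z_l=\mathcal P(\mu_i+\hat{\mathcal L}_l)\mathcal P,\qquad 
\bar{\mathcal Z}=\frac{30}{r}\sum_{l=1}^r\chi(\mathcal Z_l/30),\qquad 
\mathcal W_i=\mathcal P\bar{\mathcal Z}^{-1}\mathcal P .
$$
Here $\chi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ is applied to the eigenvalues. If $\bar{\mathcal Z}$ is not positive definite, put $\mathcal W_i=\mathcal W_{i+1}$.

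*Step 3: decision.* From the last four replicates compute
$$
\hat Q_i=\sum_{j,k}\Big\langle [Y^{(1)}_j,Y^{(2)}_k],\ \mathcal W_i[Y^{(3)}_j,Y^{(4)}_k]\Big\rangle .
$$
Reject the existence of CUCs if $\hat Q_i>\mu_i/5000$ for some $0\le i\le r$.

All the operators act on a space of dimension $d^2$, so the cost is polynomial in $n$, $d$ and $m$. The robust average in Step 2 is due to Minsker (2018). Recursive preconditioning has been used for covariance estimation by Kamath, Li, Singhal and Ullman (2019).

**Remark 1.** The reason for the weight in (2.2) is as follows. A weak noncommuting part of $\Sigma_t$ may contribute only $d\Psi^2$ to $\|K(S^\circ)\|^2$, while a strong commuting part inflates the sampling error. Some weighting is therefore needed. A Wald statistic would use the covariance of the estimated commutators, but this depends on each $S_j^\circ$ separately and is poorly estimated when $m$ is large. In $\mathcal L_S$ the predictors are summed out, so their errors partly cancel. This permits $\mu$ of order $\sqrt m\,d/n$ rather than $md/n$.

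#### 2.2.2 Theoretical properties

Suppose that $\{(X_t,\phi_t)\}$ is strictly stationary. Let $\rho(k)$ be its maximal correlation coefficient at lag $k$, and $\beta(k)$ its absolute regularity coefficient. We use the following conditions.

> **(A1)** The eigenvalues of $V$ lie in $[1/\kappa,\kappa]$. The nonzero eigenvalues of $E(\phi_t\phi_t^\top)$ are at least $1/\kappa$, and $E(\|\Sigma_t\|_{\rm op}^2\,\phi_t\phi_t^\top)\le\kappa I_m$.
>
> **(A2)** Almost surely, for all matrices $M$,
> $$E\{(X_t^\top MX_t)^2\mid\mathcal F_{t-1}\}\le\kappa\{\langle M,\Sigma_t\rangle^2+\|\Sigma_t\|_{\rm op}^2\|M\|^2\}.$$
>
> **(A3)** $\sum_{k\ge1}\rho(k)\le\kappa$ and $\beta(\lceil\sqrt n\rceil)\le\kappa/\sqrt n$.
>
> **(A4)** Either $V$ is known, or $n\ge d\log^4n$.

Condition (A2) holds when $X_t=B_t\varepsilon_t$, with $B_t$ predictable and standardized innovations $\varepsilon_t$ that are independent of the past, have coordinates of bounded kurtosis, and either are spherical or have independent coordinates.

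**Theorem 1.** *Under (A1)–(A4), there are constants $c_0$ and $C$, depending only on $\kappa$, such that the following hold.*

*(i) If CUCs exist, the test rejects with probability at most $C/\log^2n$.*

*(ii) The test rejects with probability at least $1-C/\log n$ whenever*
$$
\Psi\ \ge\ b+\frac{\sqrt{md}}{n}\,\log^6n .
$$

Part (i) does not require $b$ to be small, so a poor choice of predictors affects only the power. The next theorem shows that none of the powers of $m$, $d$ and $n$ can be improved.

**Theorem 2.** *Let $d,m\ge3$ and $0<\alpha<1$. There are $m$ predictors and a constant $c>0$, depending only on $\alpha$, with the following property. For every test there are two processes, one with $\Psi=0$ and one with*
$$
\Psi\ge c\min\{1,\sqrt{md}/n\},
$$
*on which its two error probabilities sum to at least $1-\alpha$. Both processes have $V=I$ and $b=0$, and satisfy (A1)–(A3) with an absolute constant $\kappa$.*

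**Remark 2.** Suppose that $V$ and the components were specified in advance. One could then estimate the sum of squared off-diagonal entries of the $S_j^\circ$ directly, with null standard deviation of order $\sqrt m\,d/n$; compare Cai and Ma (2013). This corresponds to a separation of $\sqrt m/n$ per component. Asking whether *some* set of components works costs a further factor $\sqrt d$, for every $m$.

**Remark 3.** We do not determine the correct power of the logarithm. The sample splitting and the constants were chosen to keep the proofs short, and we make no claim about performance in small samples.

## 3 Examples

### 3.1 Nonparametric ARCH models

Let $\Sigma_t=\Sigma(U_t)$, where $U_t\in[0,1]^q$ is an observed $\mathcal F_{t-1}$-measurable state. For $s>0$, let $\mathcal H(s)$ be the class of stationary processes $\{(X_t,U_t)\}$ that satisfy (A2), (A3) and the following conditions:

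- The density of $U_t$ and the eigenvalues of $\Sigma(u)$ lie in $[1/\kappa,\kappa]$.
- The map $u\mapsto d^{-1/2}\Sigma(u)$ has Hölder norm of order $s$ at most $\kappa$, with respect to the Frobenius norm.

The mixing condition is compatible with feedback. Suppose that the returns are conditionally Gaussian, and that $U_t$ is a function of the previous returns on $q$ orthonormal portfolios. Doeblin's condition then gives (A3) with a constant free of $d$.

**Theorem 3.** *Let $n\ge\sqrt d$, and put*
$$
\epsilon_n=\big(\sqrt d/n\big)^{4s/(4s+q)} .
$$

*(i) Fix $s_0>0$ and assume (A4). There is a single polynomial-time test whose error probabilities for $\Psi=0$ against $\Psi\ge C\epsilon_n\log^6n$ are at most $C/\log n$, uniformly over $\mathcal H(s)$ and $0<s\le s_0$. Here $C$ depends only on $\kappa,q,s_0$.*

*(ii) Let $d\ge q+2$, let $\kappa$ exceed an absolute constant, and let $0<\alpha<1$. There is $c=c(\alpha,q,s)>0$ such that, for every test of $\Psi=0$ against $\Psi\ge c\,\epsilon_n$, the two maximal error probabilities over $\mathcal H(s)$ sum to at least $1-\alpha$. This holds even if $V=I$ is known.*

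### 3.2 Vectorized ARCH models

Suppose that $V=I$ and that $\Sigma_t$ is an affine function of $X_{t-k}X_{t-k}^\top$, $1\le k\le k_0$, with $k_0$ fixed. This model has of order $d^4$ parameters. Take as predictors the constant and the distinct entries of $X_{t-k}X_{t-k}^\top-I$. Then $b=0$ and $m$ is of order $d^2$.

Whenever (A1)–(A3) hold, Theorem 1 detects a fixed value $\Psi>0$ from $d^{3/2}$ observations, up to logarithms. For comparison, Auddy and Yuan (2025) give evidence that recovering independent components in polynomial time takes of order $d^2$ observations. We do not claim that $d^{3/2}$ is optimal within this particular model.

## Appendix A — Proof of Theorem 1

In this appendix $C$ denotes constants depending only on $\kappa$. We may assume that $n$ exceeds such a constant. We may also assume that $md\le n^2$: otherwise the test never rejects, and part (ii) is vacuous because $\Psi\le\kappa^3$.

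### A.1 Commutators and the distance to commuting tuples

The first lemma turns a distribution of approximate common eigenvectors into a basis. The sampling step is the one used for determinantal processes by Hough, Krishnapur, Peres and Virág (2006).

**Lemma 1.** *Let $T$ be a tuple of symmetric matrices, and let $(v,c)$ be a random element of $\mathbb R^d\times\mathbb R^m$ with $Evv^\top=I$. Put $\tau=E\sum_j|(T_j-c_jI)v|^2$. Then*
$$
\Delta(T)\le2\tau\sum_{k=2}^dk^{-1}\le2\tau\log d .
$$

**Proof.** We use induction on $d$, the case $d=1$ being trivial. Replacing $c_j$ by the Rayleigh quotient of $v$ can only decrease $\tau$. So assume that $w_j=(T_j-c_jI)v$ is orthogonal to $v$, and put $R_j=Ew_jv^\top$.

Let $u$ have the law of $v/|v|$ after reweighting by $|v|^2/d$. Put $\Pi=I-uu^\top$ and $f_j=\Pi T_ju$. Then
$$
Euu^\top=I/d,\qquad E\sum_j|f_j|^2=\tau/d,\qquad Ef_ju^\top=R_j/d .
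$$
Fix $u$. The vector $\Pi v$ has identity second moment on $u^\perp$, and
$$
\Pi(T_j-c_jI)\Pi v=\Pi w_j-(u^\top v)f_j .
$$
Hence the cost of $(\Pi v,c)$ for the compression $T^u$ of $T$ to $u^\perp$ is
$$
\tau(u)=\sum_j\big\{E|\Pi w_j|^2+|f_j|^2-2f_j^\top R_ju\big\}.
$$
Averaging over $u$ gives
$$
E\tau(u)=(1-1/d)\tau+\tau/d-(2/d)\sum_j\|R_j\|^2\le\tau .
$$
Completing $u$ by an optimal basis of $u^\perp$ shows that $\Delta(T)\le2\sum_j|f_j|^2+\Delta(T^u)$. Apply the induction hypothesis and average over $u$. ∎

The next proof uses the stochastic equation of continuous quantum measurement (Barchielli and Gregoratti 2009), in the spirit of stochastic localization (Eldan 2013).

**Lemma 2.** *For every tuple $T$ of symmetric matrices, $\Delta(T)\le2\sqrt d\,(\log d)^{3/2}\|K(T)\|$.*

**Proof.** Assume that $K(T)\ne0$. With independent Brownian motions $w_j$, solve
$$
dM=\sum_jT_jM\,dw_j-\tfrac12\sum_jT_j^2M\,dt,\qquad M_0=I .
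$$
The solution is invertible and has moments of all orders. By Itô's formula, $E(M_tBM_t^\top)=e^{-t\mathcal L_T/2}B$ for every $B$, and $R=M^\top M$ satisfies $dR=2\sum_jM^\top T_jM\,dw_j$. Thus $EM_tM_t^\top=EM_t^\top M_t=I$, and
$$
E\sum_j\|[T_j,M_t]\|^2=2\big\langle T,(1-e^{-t\mathcal L_T/2})T\big\rangle\le t\|K(T)\|^2 . \tag{A.1}
$$

Let $\Phi(R)=\operatorname{tr}(R\log R)-(\operatorname{tr}R)\log\operatorname{tr}R$. Then $\Phi\le0$ and $\Phi(I)=-d\log d$. Put $c_j=\operatorname{tr}(M^\top T_jM)/\operatorname{tr}R$. Since $\Phi$ is homogeneous of degree one, its Hessian at $R$ annihilates $R$. In the drift of $\Phi(R_t)$ we may therefore replace $M^\top T_jM$ by the traceless matrix $M^\top(T_j-c_jI)M$.

Let $p_a$ be the eigenvalues of $R$. Fix $j$, and let $(x_{ab})$ and $(y_{ab})$ be the matrices of $T_j-c_jI$ in the left and right singular bases of $M$. The contribution of $j$ to the drift is
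$$
2\sum_{a,b}p_ap_b\,\frac{\log p_a-\log p_b}{p_a-p_b}\,x_{ab}^2\ \ge\ \sum_{a,b}\frac{4p_ap_b}{p_a+p_b}\,x_{ab}^2
=2\|(T_j-c_jI)M\|^2-\sum_{a,b}\frac{(p_a-p_b)^2}{p_a+p_b}\,x_{ab}^2 .
$$
On the other hand,
$$
\|[T_j,M]\|^2=\sum_{a,b}\big(x_{ab}\sqrt{p_b}-\sqrt{p_a}\,y_{ab}\big)^2\ \ge\ \frac12\sum_{a,b}\frac{(p_a-p_b)^2}{p_a+p_b}\,x_{ab}^2 .
$$
To see this, pair $(a,b)$ with $(b,a)$ and minimize over $y_{ab}=y_{ba}$.

The drift is nonnegative. By localization and monotone convergence, its expected integral over any interval $[0,h]$ is at most $d\log d$. Together with (A.1), this gives
$$
2\int_0^hE\sum_j\|(T_j-c_jI)M_t\|^2\,dt\le d\log d+h^2\|K(T)\|^2 .
$$
Take $h=\sqrt{d\log d}/\|K(T)\|$. For some $t$, the integrand is at most $\sqrt{d\log d}\,\|K(T)\|$. Apply Lemma 1 with $v$ equal to $\sqrt d$ times a uniformly chosen column of $M_t$. ∎

For a given tuple $S$, write $\partial_jB=[S_j,B]$ and $\mathcal G_\mu=(\mu+\mathcal L_S)^{-1}$. For an array $v$, put $\|\partial v\|^2=\sum_j\|\partial_jv\|^2=\langle v,\mathcal L_Sv\rangle$. Call $\mu$ *regular* if $Q_\mu(S)\le\mu/400$. Since $Q_\mu$ decreases in $\mu$, every value larger than a regular one is regular.

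**Lemma 3.** *If $\mu$ is regular, then*
$$
\Delta(S)\le C\sqrt d\,(\log d)^{3/2}\mu\qquad\text{and}\qquad\sum_j\partial_j\mathcal G_\mu\partial_j\le3\,\mathrm{Id}. \tag{A.2}
$$

**Proof.** For a symmetric tuple $T$, write $\partial_j'B=[T_j,B]$, $K'=K(T)$ and $F=S-T$. The commutator of $\partial_j'$ and $\partial_l'$ is $B\mapsto[K'_{jl},B]$. Hence every $m$-tuple of matrices $v$ satisfies
$$
\Big|\,\Big\|\sum_j\partial_j'v_j\Big\|^2-\sum_{j,l}\langle\partial_l'v_j,\partial_j'v_l\rangle\Big|\le2\|K'\|\,\|v\|^2 . \tag{A.3}
$$
Jacobi's identity reads $\partial_l'K'_{jk}=\partial_j'K'_{lk}+\partial_k'K'_{jl}$. Using the antisymmetry of $K'$ in its indices, we get
$$
\|\partial'K'\|^2=2\sum_{j,k,l}\langle\partial_l'K'_{jk},\partial_j'K'_{lk}\rangle .
$$
Applying (A.3) for each $k$ gives the Weitzenböck-type inequality
$$
\|\partial'K'\|^2\le2\sum_k\Big\|\sum_j\partial_j'K'_{jk}\Big\|^2+4\|K'\|^3 . \tag{A.4}
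$$

For $\nu\ge\mu$, let $T$ attain
$$
J=J(\nu)=\min_T\big\{\|K(T)\|^2+2\nu\|S-T\|^2\big\}.
$$
The first-order condition is $\sum_j\partial_j'K'_{jk}=\nu F_k$. We claim that
$$
J(\nu)\le\nu^2/4\quad\Longrightarrow\quad J(\nu)\le\nu^2/16 . \tag{A.5}
$$
The premise gives $\|K'\|\le\nu/2$ and $\|F\|^2\le\nu/8$. By (A.4), $\|\partial'K'\|^2\le2\nu J$. Since $\|\partial K'\|\le\|\partial'K'\|+2\|F\|\|K'\|$, it follows that $\|\partial K'\|^2\le5\nu J$, and so
$$
\langle K',(\nu+\mathcal L_S)K'\rangle\le6\nu J .
$$
Now expand $K(S)=K(T+F)$. The first-order condition and the bound $\|K(F)\|\le2\|F\|^2$ give
$$
\langle K',K(S)\rangle=J+\langle K',K(F)\rangle\ge J-\nu\|F\|^2\ge J/2 .
$$
By the Cauchy–Schwarz inequality, $J^2/4\le6\nu J\,Q_\nu(S)$. Thus $J\le24\nu^2/400$, which proves (A.5).

The premise of (A.5) holds for large $\nu$, because $J(\nu)\le\|K(S)\|^2$. Its conclusion at $\nu$ implies its premise at $\nu/2$, because $J$ is nondecreasing. Descending through $\nu=2^k\mu$, we obtain $T$ with
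$$
\|K(T)\|\le\mu/4,\qquad\|S-T\|^2\le\mu/32 .
$$
The first assertion follows from Lemma 2 and the triangle inequality.

For the second, use (A.3) with this $T$. For every $m$-tuple $v$,
$$
\Big\|\sum_j\partial_jv_j\Big\|\le\|\partial v\|+\big(4\|F\|+\sqrt{2\|K'\|}\big)\|v\|\le\|\partial v\|+\sqrt{2\mu}\,\|v\|\le\sqrt3\,\|\mathcal G_\mu^{-1/2}v\| .
$$
So the map $v\mapsto\sum_j\partial_j\mathcal G_\mu^{1/2}v_j$ has norm at most $\sqrt3$. Composing it with its adjoint completes the proof. ∎

### A.2 Sampling errors

A *factor* is a random array $\psi P=(\psi_jP)_j$, where $\psi$ is a random vector with $E\psi\psi^\top\le I$, and $P$ is a random matrix with $\|P\|_{\rm op}\le1$. The two may be dependent. A centred random array $\xi=(\xi_j)$ of $d\times d$ matrices has *level* $\sigma$ if, for some factor and all arrays $M$,
$$
E\langle M,\xi\rangle^2\le\sigma^2\big\{\|M\|^2+E\langle M,\psi P\rangle^2\big\}.
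$$
Let $g$ be an array with independent standard normal entries. Summing over coordinates shows that every linear map $\Theta$ into a Euclidean space satisfies
$$
E\|\Theta\xi\|^2\le\sigma^2\big\{E\|\Theta g\|^2+E\|\Theta(\psi P)\|^2\big\}. \tag{A.6}
$$

**Lemma 4.** *Let $\xi$ and $\xi'$ have levels $\sigma$ and $\sigma'$, and let $\xi$ have $k$ components.*

*(i) The transposed array $(\xi_j^\top)$ has level $\sigma$. If the index sets agree, $\xi+\xi'$ has level $\sigma+\sigma'$.*

*(ii) $\|\operatorname{Cov}(\xi)\|_{\rm HS}\le2\sqrt k\,d\sigma^2$.*

*(iii) $E\|\sum_j[\xi_j,B_j]\|^2\le8d\sigma^2\sum_j\|B_j\|^2$ for fixed matrices $B_j$.*

*(iv) If $\xi$ and $\xi'$ are independent, then $(\xi_j\xi'_l)_{j,l}$ has level $2\sqrt d\,\sigma\sigma'$.*

*(v) If $H$ is $a\ge0$ times the mean of a factor, then $(H_l\xi_j)_{j,l}$ and $(\xi_jH_l)_{j,l}$ have level $a\sigma$. For a single fixed matrix $H$ one may take $a=\|H\|_{\rm op}$.*

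**Proof.** (i) The first statement is clear. For the second, use $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ with $\theta=\sigma/(\sigma+\sigma')$, and mix the two factors with probabilities $\theta$ and $1-\theta$.

(ii) The second-moment operator of a factor has norm at most $d$ and trace at most $kd$. Its Hilbert–Schmidt norm is therefore at most $\sqrt k\,d$, as is that of the identity.

(iii) In (A.6), the Gaussian term is at most $4d\sum_j\|B_j\|^2$. The factor term is at most $4E\|\sum_j\psi_jB_j\|^2\le4\sum_j\|B_j\|^2$.

(iv) Apply (A.6) to each argument of $\sum_{j,l}\langle M_{jl},\xi_j\xi_l'\rangle$. Two Gaussian arrays contribute $d\|M\|^2$. Each mixed pair contributes at most $\|M\|^2$. Two independent factors combine into the factor $(\psi\otimes\psi')PP'$.

(v) Use Jensen's inequality to replace $H/a$ by an independent factor, and argue as in (iv). ∎

By the standard blocking inequality (Yu 1994), the joint law of $k$ blocks separated by gaps of length $h$ is within total variation distance $(k-1)\beta(h)$ of the product of their laws. By (A3), we may thus treat our blocks as independent, at a cost of $Cr^3/\sqrt n$ in each error probability. We do so from now on. The replicates are then independent and identically distributed, and we put $S=EY$.

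**Lemma 5.** *We have $\|S\|\le C\sqrt d$ and $\|S-S^\circ\|\le n^{-10}$. The array $Y-S$ has level $\sigma$, where $\sigma^2=Cr^3/n$.*

**Proof.** By (A1), $\psi=\kappa^{-1/2}\|\Sigma_t\|_{\rm op}\phi_t$ and $P=\Sigma_t/\|\Sigma_t\|_{\rm op}$ define a factor, with $P=0$ when $\Sigma_t=0$. We have $E\hat C=\sqrt\kappa\,E(\psi P)$, and hence $\|E\hat C\|\le\sqrt{\kappa d}$. By (A3),
$$
\operatorname{Var}\langle M,\hat C\rangle\le\frac{1+2\kappa}{\ell}\,E\Big\{X_t^\top\Big(\sum_j\phi_{tj}M_j\Big)X_t\Big\}^2 .
$$
Conditions (A1) and (A2) now show that $\hat C-E\hat C$ has level $\sigma_0=C/\sqrt\ell$. Since $\phi_{t1}=1$, the same holds for each $\hat V_l-V$. This proves the lemma when $V$ is known.

Otherwise put $H=I-V/\kappa$, so that $0\le H\le\gamma I$ with $\gamma=1-\kappa^{-2}$. The matrix $D=E\hat D$ is a partial sum of the binomial series for $V^{-1/2}$. Thus $\|D-V^{-1/2}\|_{\rm op}\le C\gamma^r$. Since $S_j=D(E\hat C_j)D$, the first two assertions follow if $c_0$ is large.

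Expand the product $\prod_{l\le k}(I-\hat V_l/\kappa)$ around $H$. By Lemma 4, its centred version has level
$$
\sum_{i=1}^k\binom ki\gamma^{k-i}(2\sqrt d)^{i-1}\sigma_0^i\le k\sigma_0\big(\gamma+2\sqrt d\,\sigma_0\big)^{k-1}.
$$
By (A4), $2\sqrt d\,\sigma_0\le(1-\gamma)/2$ for large $n$. Summing over $k$ shows that $\hat D-D$ has level $C\sigma_0$. Finally, expand $\hat D\hat C\hat D'$ around the three means and apply Lemma 4 again. ∎

Put $\lambda_0=\sqrt m\,d\sigma^2$. Then $\lambda_0\le C\lambda/r$, and we may assume that $\lambda_0\ge1/n$.

**Lemma 6.** *Let $\mu\ge\lambda_0$ be regular, and write $\mathcal G=\mathcal G_\mu$. Let $\hat{\mathcal L}$ and $\hat K=([Y_j,Y_k'])_{j,k}$ be formed from two replicates. Then $E\hat{\mathcal L}=\mathcal L_S$, $E\hat K=K(S)$, and*
$$
\big\|E\{\mathcal G^{1/2}(\hat{\mathcal L}-\mathcal L_S)\mathcal G^{1/2}\}^2\big\|_{\rm op}\le C\lambda_0/\mu, \tag{A.7}
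$$
$$
\big\|\operatorname{Cov}(\mathcal G^{1/2}\hat K)\big\|_{\rm HS}\le C\lambda_0 . \tag{A.8}
$$

**Proof.** Unbiasedness follows from independence. Put $\xi=Y-S$ and $e_jB=[\xi_j,B]$, and define $\xi'$ and $e'_j$ similarly. The operator $\hat{\mathcal L}-\mathcal L_S$ is half the sum of six terms, each of one of the types $\sum_je_j\partial_j$, $\sum_je_je_j'$ and $\sum_j\partial_je_j$.

Fix a matrix $B$ with $\mu\|B\|^2+\|\partial B\|^2=1$. For (A.7), it suffices to bound $E\|\mathcal G^{1/2}\mathcal TB\|^2$ for $\mathcal T$ of each type. By Lemma 4(iii), the first type gives at most $8d\sigma^2/\mu$, and the second at most $64md^2\sigma^4/\mu^2$.

For the third type we use (A.6). The $g_j$ are independent and identically distributed, so (A.2) bounds the Gaussian term by
$$
E\sum_j\big\|\mathcal G^{1/2}\partial_j[g_1,B]\big\|^2\le3E\|[g_1,B]\|^2\le12d/\mu .
$$
With $\partial_\psi=\sum_j\psi_j\partial_j$, the factor term is at most $(4/\mu)E\|\mathcal G^{1/2}\partial_\psi\|_{\rm op}^2$. This expectation is at most $m$, because $\partial_\psi^2\le|\psi|^2\mathcal L_S$. It is also at most $\operatorname{tr}(\mathcal G\,E\partial_\psi^2)\le\operatorname{tr}(\mathcal G\mathcal L_S)\le d^2$. Since $\min(m,d^2)\le\sqrt m\,d$, (A.7) follows.

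Next, $\hat K-K(S)$ is the sum of the three uncorrelated arrays $(\partial_j\xi'_k)$, $(-\partial_k\xi_j)$ and $([\xi_j,\xi'_k])$. By (A.2), the map $\xi\mapsto(\mathcal G^{1/2}\partial_j\xi_k)_{j,k}$ has squared norm at most 3. By Lemma 4(ii), each of the first two arrays thus contributes at most $6\lambda_0$ to (A.8). The third has $m^2$ components and level $4\sqrt d\,\sigma^2$, so it contributes at most $32\lambda_0^2/\mu$. ∎

### A.3 Completion of the proof

We use the following inequality (Minsker 2018, Theorem 3.1). If $Z_1,\dots,Z_r$ are independent self-adjoint $p\times p$ matrices with $\|\sum_lEZ_l^2\|_{\rm op}\le v$, then for all $\theta,x>0$,
$$
P\Big(\Big\|\sum_l\{\theta^{-1}\chi(\theta Z_l)-EZ_l\}\Big\|_{\rm op}\ge x\Big)\le2p\exp(-\theta x+\theta^2v/2). \tag{A.9}
$$

Since $\mu_r\ge nd$ and $\|S\|^2\le Cd$, the value $\mu_r$ is regular and $\mathcal L_S\le\mu_r$. Let $i_*$ be the smallest index for which $\mu_i$ is regular.

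*The weights.* We show that, with probability at least $1-1/n$,
$$
\tfrac12(\mu_i+\mathcal L_S)\le\mathcal W_i^{-1}\le\tfrac32(\mu_i+\mathcal L_S)\qquad\text{for all }i\ge i_*. \tag{A.10}
$$
This holds for $i=r$. Suppose that it holds for $i+1$, where $i\ge i_*$, and condition on $\mathcal W_{i+1}$. Then $\tfrac13\le E\mathcal Z_l\le2$ and $\mathcal P^2\le2\mathcal G_{\mu_i}$. By (A.7), $\|E\mathcal Z_l^2\|_{\rm op}\le4+C/r\le5$.

Take $\theta=1/30$ and $x=r/6$ in (A.9). Except with probability $2d^2e^{-r/360}$, we have $\|\bar{\mathcal Z}-E\mathcal Z_1\|_{\rm op}\le1/6$. In that case $\bar{\mathcal Z}$ lies between $\frac12E\mathcal Z_1$ and $\frac32E\mathcal Z_1$, which is (A.10) for $i$. A union bound proves the claim when $c_0$ is large.

*The statistics.* Condition on weights that satisfy (A.10), and let $i\ge i_*$. Then $\hat Q_i=\langle x,\mathcal Ax'\rangle$, where $\frac23\le\mathcal A\le2$, and $x,x'$ are independent copies of $\mathcal G_{\mu_i}^{1/2}\hat K$. With $\Xi=\operatorname{Cov}(x)$, its variance is $\operatorname{tr}\{(\mathcal A\Xi)^2\}+2\langle\mathcal AEx,\Xi\mathcal AEx\rangle$. By (A.8),
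$$
\tfrac23Q_{\mu_i}(S)\le E\hat Q_i\le2Q_{\mu_i}(S),\qquad
\operatorname{Var}(\hat Q_i)\le C\lambda_0\{\lambda_0+Q_{\mu_i}(S)\}. \tag{A.11}
$$

*Part (i).* Here $K(S^\circ)=0$. Lemma 5 gives $\|K(S)\|\le n^{-8}$, so $Q_{\mu_i}(S)\le n^{-15}$ for all $i$. In particular $i_*=0$. By Chebyshev's inequality, the conditional probability of rejection is at most $C\sum_i\lambda_0^2/\mu_i^2\le C/r^2$.

*Part (ii).* By (A1), the projection of a square integrable variable $f$ on the span of the predictors has squared norm at most $\kappa\sum_j(E\phi_{tj}f)^2$. Apply this to the entries in (2.1) to obtain
$$
d\Psi\le db+\kappa\,\Delta(S^\circ).
$$
If $i_*=0$, Lemmas 3 and 5 would give
$$
\Psi-b\le Cd^{-1/2}(\log n)^{3/2}\lambda\le C\,\frac{\sqrt{md}}{n}(\log n)^{11/2},
$$
contrary to the hypothesis for large $n$. Hence $i_*\ge1$.

Put $\mu=\mu_{i_*}$. Since $\mu$ is regular and $\mu/2$ is not,
$$
\mu/400\ \ge\ Q_\mu(S)\ \ge\ \tfrac12Q_{\mu/2}(S)\ >\ \mu/1600 .
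$$
By (A.11), $\hat Q_{i_*}$ has mean at least $\mu/2400$ and variance at most $C\mu^2/r$. It therefore exceeds $\mu/5000$ with conditional probability at least $1-C/r$. ∎

## Appendix B — Proof of Theorem 2

We give the construction for a $q$-dimensional state, since Appendix C also needs it. Constants may depend on $q$. The argument combines random signs (Ingster and Suslina 2003) with Lindeberg's replacement method. Hiding a structure by a random rotation and matching low-order moments is also familiar from spectrum estimation; see Fanizza, O'Donnell and Wadhwa (2026).

*The processes.* Let $L$ be even, and divide $[0,1]^q$ into $m'=L^q$ equal cubes. Fix a smooth function $h$ with compact support in $(0,1)^q$, such that $|h|\le1$, $\int h=0$ and $\bar h=\int h^2>0$. Let $h_j$ be its copy on the $j$-th cube, so that $\int h_j^2=\bar h/m'$.

For $x\in\mathbb R^2$ with polar angle $\theta$, put
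$$
f_j^0(x)=\cos2\theta,\qquad 
f_j^1(x)=\begin{cases}\cos2\theta,&j\text{ odd},\\ \sin2\theta,&j\text{ even}.\end{cases}
$$

The first $q$ coordinates of $X_t$ are independent standard normal variables, independent of the past. The state $U_t$ is obtained by applying the normal distribution function to the first $q$ coordinates of $X_{t-1}$. The other $d'=d-q\ge2$ coordinates equal $Ry_t$, where $R$ is a fixed orthogonal matrix.

The vector $y_t$ consists of $k=\max(1,\lfloor d'/4\rfloor)$ pairs and $d'-2k$ standard normal coordinates. Given the past, these pieces are independent of each other and of the first $q$ coordinates. If the $l$-th pair has *type* $\iota\in\{0,1\}$, its conditional density with respect to $N(0,I_2)$ is
$$
1+\delta\sum_j\zeta_{lj}h_j(U_t)f_j^\iota(x),
$$
where $0<\delta\le1$ and $\zeta_{lj}=\pm1$.

Let $B^\iota_j$ be the symmetric matrix defined by $x^\top B_j^\iota x=|x|^2f_j^\iota(x)$. The pair has conditional mean zero and conditional variance
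$$
I_2+(\delta/2)\sum_j\zeta_{lj}h_j(U_t)B^\iota_j .
$$
Thus $V=I$, and the eigenvalues of $\Sigma_t$ lie in $[1/2,3/2]$. The process is 1-dependent, which gives (A3). The conditionally independent pieces are symmetric and have bounded fourth moments. Hence $\operatorname{Var}(X_t^\top MX_t\mid\mathcal F_{t-1})\le C\|M\|^2$ with an absolute constant, which gives (A2).

*Separation.* If all pairs have type 0, CUCs exist. Suppose that all have type 1. Then $E\|\Sigma_t-I\|^2=k\delta^2\bar h/2$. Let $a$ be a unit vector, with component $a_{(l)}\in\mathbb R^2$ in the plane of the $l$-th pair. The Cauchy–Schwarz inequality and $\cos^2+\sin^2=1$ give
$$
E\{a^\top(\Sigma_t-I)a\}^2\le\frac{\delta^2\bar h}{4m'}\sum_j\sum_l|a_{(l)}|^2f^1_j(a_{(l)})^2=\frac{\delta^2\bar h}{8}\sum_l|a_{(l)}|^2 .
$$
Summed over any orthonormal basis, this is $k\delta^2\bar h/4$. Therefore, for all $R$ and $\zeta$,
$$
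\Psi\ge k\delta^2\bar h/(4d)\ge c\,\delta^2 . \tag{B.1}
$$

*Reduction to one pair.* Draw $R$ from Haar measure and the signs independently and uniformly. Let $P_\iota$ be the resulting law of the sample when all pairs have type $\iota$. Put $z=n^2\delta^4/m'$. We show that
$$
\|P_1-P_0\|_{\rm TV}\le Cz/d\qquad\text{if }z\le cd . \tag{B.2}
$$

Change the types one pair at a time. The pair being changed and the standard normal coordinates of $y_t$ span a space of dimension $p=d'-2k+2\ge d'/2$. Rotating this space by an independent Haar matrix does not alter the law of the sample. Given the states, the other pairs and $R$ can be generated without knowing the type of this pair. So each change costs at most the total variation distance between the two types in the $p$-dimensional model with a single pair.

*One pair.* Take as reference the law under which the $(U_t,y_t)$ are independent, with $U_t$ uniform and $y_t\sim N(0,I_p)$ independent of it. Let $O$ be a uniformly distributed $p\times2$ matrix with orthonormal columns, and put
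$$
F^\iota_{O,\zeta}(u,y)=\sum_j\zeta_jh_j(u)f_j^\iota(O^\top y).
$$
The likelihood ratio is
$$
\Lambda_\iota=\sum_{I\subset\{1,\dots,n\}}\delta^{|I|}\Lambda_{\iota,I},\qquad 
\Lambda_{\iota,I}=E_{O,\zeta}\prod_{t\in I}F^\iota_{O,\zeta}(U_t,y_t).
$$
Each $F^\iota_{O,\zeta}$ has mean zero, so terms with different $I$ are orthogonal. Terms with $|I|$ odd vanish by symmetry of the signs.

Terms with $|I|=2$ are the same for both types. Indeed, such a term vanishes unless the two states lie in the same cube. In that case the types differ at most by a rotation of the plane, which is absorbed by $O$.

It remains to bound the terms with $|I|=2i\ge4$. Let $(O',\zeta')$ be an independent copy of $(O,\zeta)$, and put $\omega=\|O^\top O'\|_{\rm op}$. The function $f_j^\iota$ is even, centred and bounded by one, so its Hermite expansion starts in degree two. Terms of degree $e$ are correlated through $(O^\top O')^{\otimes e}$. It follows that
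$$
\big|E_y\,f_j^\iota(O^\top y)f_j^\iota(O'^\top y)\big|\le\omega^2 .
$$
By Khintchine's inequality for even moments,
$$
E\Lambda_{\iota,I}^2=E\big\langle F^\iota_{O,\zeta},F^\iota_{O',\zeta'}\big\rangle_{L^2}^{2i}\le\frac{(2i)!}{2^ii!}\,(m')^{-i}\,E\omega^{4i}.
$$

The squared length of each column of $O^\top O'$ has $j$-th moment $j!/\{(p/2)(p/2+1)\cdots(p/2+j-1)\}$. Hence $E\omega^{2j}\le j!\,(4/p)^j$. Also $\omega^{4i}\le\omega^{2(i+2)}$ for $i\ge2$. Thus, if $z\le p/4$,
$$
E(\Lambda_1-\Lambda_0)^2\le4\sum_{i\ge2}\frac{(z/2)^i}{i!}E\omega^{4i}
\le\frac{64}{p^2}\sum_{i\ge2}(i+1)(i+2)\Big(\frac{2z}{p}\Big)^i\le\frac{Cz^2}{p^4}.
$$
Each of the $k$ changes therefore costs at most $Cz/p^2$, which proves (B.2).

*Conclusion.* Take $q=1$, and let $m'$ be the largest even number not exceeding $m-1$. Use the predictors $1$ and $(m'/\bar h)^{1/2}h_j(U_t)$, adding a zero predictor if necessary. Then $b=0$ and (A1) holds.

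Choose $\delta^2=c\min\{1,\sqrt{m'd}/n\}$, with $c$ so small that (B.2) is at most $\alpha$. The average errors of any test under $P_0$ and $P_1$ then sum to at least $1-\alpha$. The theorem follows from (B.1). ∎

## Appendix C — Proof of Theorem 3

Put $L_*=(n/\sqrt d)^{2/(4s+q)}\ge1$, so that
$$
\epsilon_n=L_*^{-2s}=\sqrt{L_*^qd}\,/n .
$$

(i) For each power of two $L$ with $L^q\le n^2$, divide $[0,1]^q$ into $L^q$ equal cubes. Take as predictors the constant and a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $s_0$, evaluated at $U_t$. Then $m\le CL^q$. The bounds on $\Sigma(\cdot)$ and on the density of $U_t$ give (A1), with $2\kappa^3$ in place of $\kappa$. Taylor expansion gives $b\le CL^{-2s}$.

Reject if any of these tests rejects. There are $O(\log n)$ of them, so Theorem 1(i) bounds the null rejection probability by $C/\log n$. For the value of $L$ in $(L_*/2,L_*]$,
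$$
b+\frac{\sqrt{md}}{n}\log^6n\le C\epsilon_n\log^6n ,
$$
and Theorem 1(ii) applies.

(ii) Use the construction of Appendix B, with $L$ the smallest even number not less than $L_*$, and $\delta^2=c\,\epsilon_n$. The Hölder norm of $d^{-1/2}\Sigma(\cdot)$ is at most $1+C\delta L^s$. For small $c$, all the processes therefore belong to $\mathcal H(s)$. Moreover $z=n^2\delta^4/L^q\le c^2d$. The assertion follows from (B.1) and (B.2). ∎
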